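\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Eig}{Eig}

\title{Optimal Matrix Approximation Under Eigenvalue Constraints: A Short Proof Based on the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limited memory quasi-Newton methods of Berglund and Johansson rest on a structural theorem: a nearest matrix to a given symmetric matrix, in any unitarily invariant norm and under any constraint on the eigenvalues, can be chosen to share its eigenvectors. The theorem is usually derived from the Lidskii--Mirsky--Wielandt inequality. In this article, we prove it from Taylor's formula, the triangle inequality and compactness. The key observation is that a small rotation generated by the commutator of the two matrices acts on their difference, to first order, as an average of two unitary conjugations. No min-max principle, majorization or subdifferential calculus is needed. The same rotation proves the companion theorem for the three Stein losses. We then recover the formulas for the nearest limited memory matrices.
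\end{abstract}

\section{Introduction}

Quasi-Newton methods for large problems must keep their Hessian approximations in a compact form, typically a multiple of the identity plus a matrix of low rank. Berglund and Johansson \cite{BJ} restore this form after each update by passing to the nearest matrix that has it. This is tractable because of their main structural result \cite[Theorem 1]{BJ}: in a nearest matrix problem with a unitarily invariant norm and constraints only on the eigenvalues, one may keep the eigenvectors of the matrix being approximated. A companion result \cite[Theorem 2]{BJ} covers three versions of the Stein loss.

The proof in \cite{BJ} quotes the inequality of Mirsky \cite{Mirsky}, a consequence of the theorem of Lidskii and Wielandt, and this inequality carries all of the difficulty. The simplest proof of it that we know is due to Li and Mathias \cite{LM}. They split a shifted difference of the matrices into positive and negative parts, and use Weyl's monotonicity theorem, which comes from the min-max principle, to obtain a majorization. A further theorem, such as Fan's dominance principle \cite{Fan}, turns the majorization into a norm inequality. The recent exposition by Garcia, Mashreghi, Ptak and Ross \cite{GMPR} also relies on the theorems of Weyl and Fan. Other proofs follow the eigenvalues along a path from one matrix to the other. Bhatia \cite{Bhatia} and Bhatia and Holbrook \cite{BH} split the velocity of the path into a commutator and a block diagonal part, while Lewis \cite{Lewis} applies a nonsmooth mean value theorem. For the Stein losses, \cite{BJ} quotes a trace inequality, and Wang \cite{Wang} has since used inequalities of that kind for many other divergences.

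Another approach is to study optimality conditions on a set of matrices with fixed eigenvalues. For the Frobenius norm, this leads to the double bracket flow of Brockett \cite{Brockett} and of Chu and Driessel \cite{CD}. Bloch and Iserles \cite{BI} studied the optimality of its stable fixed point in the Schatten norms. For smooth objectives, Ram\'irez, Seeger and Sossa \cite{RSS} gave a general principle by which a minimizer commutes with the gradient. Massey, Rios and Stojanoff \cite{MRS} showed, with Lidskii's theorem as an input, that local minimizers of the distance in a strictly convex unitarily invariant norm commute with the given matrix. Jeong and Sossa \cite{JS} obtained this conclusion for strictly convex spectral functions by subdifferential calculus.

In this paper, we show that the triangle inequality can replace these tools. We take one small step in the direction of the double bracket flow, and observe that the new difference of the matrices is, up to a second order error, the midpoint of two unitary conjugates of the old one. The direction comes from \cite{Brockett,CD}, and the link between double commutators and averaged conjugations is familiar from the dephasing case of Lindblad's equation \cite{Lindblad}. Our contribution is to apply this link to the difference of the two matrices. To our knowledge the resulting proof is new, while the theorems themselves are not.

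In the first part of the paper, we prove the two structural theorems in full generality. The only fact about eigenvalues that we need is the spectral theorem. In the second part, we specialize to limited memory matrices. The appendix, which the main proofs do not use, treats norms that are defined only on real matrices and deduces Mirsky's inequality.

\section{Nearest matrix problems}

We begin with arbitrary eigenvalue constraints and then turn to the constraint that arises in quasi-Newton methods. We write $[Y,Z]=YZ-ZY$, and $\Eig(X)$ for the multiset of eigenvalues of $X$. A norm on $\mathbb{C}^{n\times n}$ is unitarily invariant if $\|UYV\|=\|Y\|$ for all unitary $U$ and $V$. Throughout, $A$ is a real symmetric $n\times n$ matrix, and $v_1,\dots,v_n$ is any real orthonormal basis of eigenvectors of $A$, with eigenvalues $a_1\le\dots\le a_n$.

\subsection{Optimization under arbitrary eigenvalue constraints}

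Both proofs use the same curve. If $X$ is real and symmetric, then $C=[A,X]$ is real and skew-symmetric, so $e^{tC}$ is orthogonal. Hence,
\begin{equation}\label{eqn:curve}
X_t=e^{tC}Xe^{-tC}=X+t[C,X]+O(t^2)
\end{equation}
is real and symmetric and has the same eigenvalues as $X$. Since the trace is cyclic and $C^T=-C$, we also have
\begin{equation}\label{eqn:trace}
\tr([C,Y]Z)=\tr(C^T[Z,Y])\quad\text{for all } Y,Z.
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{BJ}}]\label{thm:norm}
Let $\|\cdot\|$ be a unitarily invariant norm, and let $S$ be any family of multisets of real numbers. Suppose that the minimum in
\begin{equation*}
\begin{aligned}
&\underset{X}{\text{minimize}} && \|X-A\|\\
&\text{subject to} && \Eig(X)\in S,\quad X=X^T\in\mathbb{R}^{n\times n}
\end{aligned}
\end{equation*}
is attained. Then it is attained by a matrix with eigenvectors $v_1,\dots,v_n$.
\end{theorem}

\begin{proof}
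Let $\bar X$ be optimal. The set $\mathcal{O}=\{Q\bar XQ^T: Q\text{ real orthogonal}\}$ is compact, and all its members are feasible. For $\varepsilon>0$, let $X$ minimize
\[
f_\varepsilon(X)=\|X-A\|-\varepsilon\tr(XA)
\]
over $\mathcal{O}$. We claim that $C=[A,X]$ vanishes.

Set $E=X-A$, so that $[X,E]=C$. For real $s$, the matrix $G(s)=e^{isX}Ee^{-isX}$ has the same norm as $E$, and $G''(0)=-[X,[X,E]]=[C,X]$. The odd terms cancel in the Taylor expansion of $G(s)+G(-s)$, so for $t\downarrow0$,
\begin{equation}\label{eqn:key}
\frac{G(\sqrt{2t})+G(-\sqrt{2t})}{2}=E+t[C,X]+O(t^2)=X_t-A+O(t^2).
\end{equation}
The triangle inequality gives $\|X_t-A\|\le\|X-A\|+O(t^2)$. By \eqref{eqn:curve} and \eqref{eqn:trace}, we have $\tr(X_tA)=\tr(XA)+t\|C\|_F^2+O(t^2)$. Since $X_t\in\mathcal{O}$,
\[
0\le f_\varepsilon(X_t)-f_\varepsilon(X)\le-\varepsilon t\|C\|_F^2+O(t^2),
\]
which forces $C=0$.

Now let $\varepsilon\to0$ along a sequence for which the minimizers converge to some $\widehat X\in\mathcal{O}$. Then $\widehat X$ commutes with $A$. It is also optimal, because $f_\varepsilon(X)\le f_\varepsilon(\bar X)$ becomes $\|\widehat X-A\|\le\|\bar X-A\|$ in the limit.

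Finally, $\widehat X$ maps each eigenspace of $A$ into itself, so it has a real orthonormal eigenbasis $w_1,\dots,w_n$ with $Aw_k=a_kw_k$. The orthogonal matrix $Q$ defined by $Qw_k=v_k$ satisfies $QAQ^T=A$. Thus $Q\widehat XQ^T$ is optimal too, and it has the eigenvectors $v_1,\dots,v_n$.
\end{proof}

The trace term only serves to break ties, since for a norm such as the $l^2$ norm, some optimal solutions may fail to commute with $A$. On $\mathcal{O}$, this term differs by a constant from the usual regularizer $\frac{\varepsilon}{2}\|X-A\|_F^2$. The claim $C=0$ is therefore an instance of the commutation result in \cite{JS}, which Equation~\eqref{eqn:key} lets us prove without differentiating the norm in any sense. For the Stein losses, no tie-breaking is needed.

\begin{theorem}[{\cite[Theorem 2]{BJ}}]\label{thm:stein}
Let $A\succ0$, let $S$ be any family of multisets of real numbers, and let $d$ be the Stein loss, the inverse Stein loss or the symmetrized Stein loss, given respectively by
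\begin{align*}
d(X,A)&=\tr(X^{-1}A)-\log\det(X^{-1}A)-n,\\
d(X,A)&=\tr(XA^{-1})-\log\det(XA^{-1})-n,\\
d(X,A)&=\tr(X^{-1}A)+\tr(XA^{-1}).
\end{align*}
Suppose that the minimum in
\begin{equation*}
\begin{aligned}
&\underset{X}{\text{minimize}} && d(X,A)\\
&\text{subject to} && \Eig(X)\in S,\quad X=X^T\in\mathbb{R}^{n\times n},\quad X\succ0
\end{aligned}
\end{equation*}
is attained. Then it is attained by a matrix with eigenvectors $v_1,\dots,v_n$.
\end{theorem}

\begin{proof}
Let $X$ be optimal. The curve \eqref{eqn:curve} is feasible and has constant determinant, so
\[
d(X_t,A)=p\tr(X_t^{-1}A)+q\tr(X_tA^{-1})+\text{constant},
\]
where $(p,q)$ is $(1,0)$, $(0,1)$ or $(1,1)$. We have $X_t^{-1}=e^{tC}X^{-1}e^{-tC}$, as well as $[A,X^{-1}]=-X^{-1}CX^{-1}$ and $[A^{-1},X]=-A^{-1}CA^{-1}$. Optimality and \eqref{eqn:trace} therefore give
\[
0=\frac{\mathrm{d}}{\mathrm{d}t}\,d(X_t,A)\Big|_{t=0}
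=-p\|X^{-1/2}CX^{-1/2}\|_F^2-q\|A^{-1/2}CA^{-1/2}\|_F^2.
\]
Hence $C=0$. Since $d(QXQ^T,QAQ^T)=d(X,A)$ for orthogonal $Q$, the last paragraph of the previous proof applies.
\end{proof}

\subsection{Nearest limited memory matrices}

Fix $0\le m<n$ and set $r=n-m$. Following \cite{BJ}, let $\mathcal{L}_{m,n}$ consist of the matrices $\alpha I+M$, where $\alpha\in\mathbb{R}$ and $M$ is real and symmetric of rank at most $m$. Equivalently, these are the real symmetric matrices in which some eigenvalue occurs at least $r$ times.

For any candidate $Y\in\mathcal{L}_{m,n}$, we may apply Theorem~\ref{thm:norm} or~\ref{thm:stein} with $S=\{\Eig(Y)\}$, as the feasible set is then compact. This gives a candidate that is at least as good and has the form
\begin{equation}\label{eqn:diagonal}
X=\sum_{k=1}^n x_kv_kv_k^T.
\end{equation}
Thus, a matrix that is best among those of this form is globally optimal. The remaining scalar problems are solved as in \cite[Theorems 3--7]{BJ}, and we include the arguments for completeness. We call the index sets $W_l=\{l,\dots,l+r-1\}$, $1\le l\le m+1$, windows.

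\begin{theorem}\label{thm:l2}
Let $\delta=\frac12\min_l(a_{l+r-1}-a_l)$. A matrix of the form \eqref{eqn:diagonal} solves
\begin{equation*}
\begin{aligned}
&\underset{X}{\text{minimize}} && \|X-A\|_2\\
&\text{subject to} && X\in\mathcal{L}_{m,n}
\end{aligned}
\end{equation*}
if and only if at least $r$ of the $x_k$ coincide and $|x_k-a_k|\le\delta$ for every $k$. Such a matrix exists.
\end{theorem}

\begin{proof}
The objective equals $\max_k|x_k-a_k|$. If $x_k$ is constant on a set $J$ of $r$ indices, this is at least $\frac12(\max_{k\in J}a_k-\min_{k\in J}a_k)\ge\delta$. To attain $\delta$, choose a minimizing $l$, and set $x_k=\frac12(a_l+a_{l+r-1})$ on $W_l$ and $x_k=a_k$ elsewhere.
\end{proof}

The other four measures can be handled together. For matrices of the form \eqref{eqn:diagonal}, each equals $\sum_k\varphi(x_k,a_k)$ up to a constant, with $\varphi$ as below. The table also assigns a mean $\mu_J$ to each set $J$ of $r$ indices, with all sums taken over $k\in J$.
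\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
Measure & $\varphi(x,a)$ & $\mu_J$\\ \hline
Squared Frobenius distance & $(x-a)^2$ & $\frac1r\sum a_k$\\ \hline
Stein loss & $\frac ax-\log\frac ax-1$ & $\frac1r\sum a_k$\\ \hline
Inverse Stein loss & $\frac xa-\log\frac xa-1$ & $r/\sum a_k^{-1}$\\ \hline
Symmetrized Stein loss & $\frac xa+\frac ax-2$ & $\left(\sum a_k/\sum a_k^{-1}\right)^{1/2}$\\ \hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:means}
Let $d$ be one of the measures in the table, with $A\succ0$ and $X\succ0$ required for the Stein losses, and set $c_J=\sum_{k\in J}\varphi(\mu_J,a_k)$. Up to renumbering eigenvectors of $A$ that have equal eigenvalues, the solutions of
\begin{equation*}
\begin{aligned}
&\underset{X}{\text{minimize}} && d(X,A)\\
&\text{subject to} && X\in\mathcal{L}_{m,n}
\end{aligned}
\end{equation*}
of the form \eqref{eqn:diagonal} are exactly those with $x_k=\mu_W$ for $k\in W$ and $x_k=a_k$ for $k\notin W$, where $W$ is a window with the smallest value of $c_W$.
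\end{theorem}

\begin{proof}
Feasibility means that $x_k$ is constant on some set $J$ of $r$ indices. Fix $J$. For $k\notin J$, the unique best choice is $x_k=a_k$, since $\varphi(x,a)\ge0$ with equality exactly when $x=a$. On $J$, the unique best common value is $\mu_J$, since the derivative of $x\mapsto\sum_{k\in J}\varphi(x,a_k)$ has the sign of $x-\mu_J$. It remains to minimize $c_J$.

Suppose that $a_j<a_k<a_h$, with $j,h\in J$ and $k\notin J$. The function $\varphi(\mu_J,\cdot)$ is strictly decreasing below $\mu_J$ and strictly increasing above it. Replace $h$ by $k$ if $\mu_J\le a_k$, and replace $j$ by $k$ otherwise. This lowers the sum even before the mean is updated. A minimizing $J$ therefore has no such gap, and so it is a window after a renumbering of equal eigenvalues.
\end{proof}

\section{Conclusions and further work}

We have derived the two structural theorems of \cite{BJ} from a single rotation, and recovered the nearest limited memory matrices from them. For unitarily invariant norms, the work normally done by eigenvalue inequalities and majorization is done by the midpoint formula \eqref{eqn:key}. The results of \cite{BJ} on reducing matrices that already have limited memory, and the algorithms built on them, were outside our scope. Since the rotation does not depend on the objective, it would be interesting to characterize all dissimilarity measures that do not increase along it to first order.

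\begin{thebibliography}{99}
\bibitem{BJ} E.~Berglund and M.~Johansson, ``Novel limited memory quasi-Newton methods based on optimal matrix approximation,'' arXiv:2403.02860, 2024.
\bibitem{Mirsky} L.~Mirsky, ``Symmetric gauge functions and unitarily invariant norms,'' \emph{Quart. J. Math.}, vol.~11, pp.~50--59, 1960.
\bibitem{LM} C.-K.~Li and R.~Mathias, ``The Lidskii--Mirsky--Wielandt theorem -- additive and multiplicative versions,'' \emph{Numer. Math.}, vol.~81, pp.~377--413, 1999.
\bibitem{Fan} K.~Fan, ``Maximum properties and inequalities for the eigenvalues of completely continuous operators,'' \emph{Proc. Nat. Acad. Sci. U.S.A.}, vol.~37, pp.~760--766, 1951.
\bibitem{GMPR} S.~R.~Garcia, J.~Mashreghi, M.~Ptak, and W.~T.~Ross, ``Unitarily invariant norms,'' arXiv:2609.02837, 2026.
\bibitem{Bhatia} R.~Bhatia, ``Analysis of spectral variation and some inequalities,'' \emph{Trans. Amer. Math. Soc.}, vol.~272, pp.~323--331, 1982.
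\bibitem{BH} R.~Bhatia and J.~A.~R.~Holbrook, ``A softer, stronger Lidskii theorem,'' \emph{Proc. Indian Acad. Sci. Math. Sci.}, vol.~99, pp.~75--83, 1989.
\bibitem{Lewis} A.~S.~Lewis, ``Lidskii's theorem via nonsmooth analysis,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~21, pp.~379--381, 1999.
\bibitem{Wang} R.~T.~Wang, ``Matrix nearness problems via Lie algebra,'' arXiv:2611.28046, 2026.
\bibitem{Brockett} R.~W.~Brockett, ``Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems,'' \emph{Linear Algebra Appl.}, vol.~146, pp.~79--91, 1991.
\bibitem{CD} M.~T.~Chu and K.~R.~Driessel, ``The projected gradient method for least squares matrix approximations with spectral constraints,'' \emph{SIAM J. Numer. Anal.}, vol.~27, pp.~1050--1060, 1990.
\bibitem{BI} A.~M.~Bloch and A.~Iserles, ``On the optimality of double-bracket flows,'' \emph{Int. J. Math. Math. Sci.}, vol.~2004, no.~62, pp.~3301--3319, 2004.
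\bibitem{RSS} H.~Ram\'irez, A.~Seeger, and D.~Sossa, ``Commutation principle for variational problems on Euclidean Jordan algebras,'' \emph{SIAM J. Optim.}, vol.~23, pp.~687--694, 2013.
\bibitem{MRS} P.~Massey, N.~B.~Rios, and D.~Stojanoff, ``Local Lidskii's theorems for unitarily invariant norms,'' arXiv:1806.11436, 2018.
\bibitem{JS} J.~Jeong and D.~Sossa, ``Commutation principles for nonsmooth variational problems on Euclidean Jordan algebras,'' arXiv:2403.09578, 2024.
\bibitem{Lindblad} G.~Lindblad, ``On the generators of quantum dynamical semigroups,'' \emph{Comm. Math. Phys.}, vol.~48, pp.~119--130, 1976.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Norms defined only on real matrices}

The proof of Theorem~\ref{thm:norm} evaluates the norm on complex Hermitian matrices, which is also the setting of the lemma used in \cite{BJ}. Complex numbers can be avoided by using a reflection in place of $e^{isX}$, in the spirit of the splitting in \cite{Bhatia,BH}.

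\begin{proposition}
Theorem~\ref{thm:norm} holds for every norm on the real symmetric matrices such that $\|QYQ^T\|=\|Y\|$ for all orthogonal $Q$.
\end{proposition}

\begin{proof}
Only the claim that a minimizer $X$ of $f_\varepsilon$ commutes with $A$ needs a new argument. Let $P$ be the orthogonal projector onto the eigenspace of $X$ for an eigenvalue $\lambda$. Set $P'=I-P$, $R=I-2P$ and $E=X-A$. Let $H$ be the pseudoinverse of $X-\lambda I$, so that $H$ is symmetric and $H(X-\lambda I)=(X-\lambda I)H=P'$. The matrix $K=2(HEP-PEH)$ is skew-symmetric, and
\[
[K,X]=[K,X-\lambda I]=-2(PEP'+P'EP)=RER-E.
\]
The curve $Y_t=e^{tK}Xe^{-tK}$ lies in $\mathcal{O}$. Using $P'EP=-P'AP$ for the second line, we obtain
\begin{align*}
Y_t-A&=(1-t)E+tRER+O(t^2),\\
\tr(Y_tA)&=\tr(XA)+4t\|P'AP\|_F^2+O(t^2).
\end{align*}
Since $R$ is symmetric and orthogonal, the triangle inequality gives, for $t\downarrow0$,
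\[
0\le f_\varepsilon(Y_t)-f_\varepsilon(X)\le-4\varepsilon t\|P'AP\|_F^2+O(t^2).
\]
Hence $P'AP=0$. Thus $A$ maps every eigenspace of $X$ into itself, and the two matrices commute.
\end{proof}

\subsection{Ordering of the eigenvalues}

The inequality that serves as the input in \cite{BJ} now follows by sorting.

\begin{corollary}[Mirsky \cite{Mirsky}]
If $B$ is real and symmetric with eigenvalues $b_1\le\dots\le b_n$, then $\|\diag(b_1-a_1,\dots,b_n-a_n)\|\le\|B-A\|$ for every unitarily invariant norm.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:norm} with $S=\{\Eig(B)\}$, some rearrangement $x$ of $b$ satisfies $\|\diag(x-a)\|\le\|B-A\|$. Suppose that $j<k$ and $x_j>x_k$. The numbers $x_k-a_j$ and $x_j-a_k$ lie in the interval $[x_k-a_k,\,x_j-a_j]$ and have the same sum as its endpoints. Exchanging $x_j$ and $x_k$ therefore replaces $D=\diag(x-a)$ by a convex combination of $D$ and $\Pi D\Pi^T$, where $\Pi$ swaps the coordinates $j$ and $k$. This does not increase the norm, and finitely many such exchanges sort $x$.
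\end{proof}

The proofs of Theorem~\ref{thm:norm} and of this corollary also apply to complex Hermitian matrices, with unitary matrices and conjugate transposes in place of orthogonal matrices and transposes.

\end{document}
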